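# On the Number of Elements in a Maximally Sparse Beamforming Array

Claude

*Autonomous unpublished manuscript*

**Abstract**—The least number of elements needed to form a narrow beam is studied, with no restriction on positions or complex weights. The array has dimension $d$, the beamwidth $\delta$ tends to zero, and a peak tolerance $\epsilon$ is imposed over a symmetric convex region of directions. When the region tiles by a lattice, as an interval, rectangle or regular hexagon does, the minimum is determined within a factor $1+o(1)$ in two problems. For a prescribed smooth, rapidly decaying beam shape and $\epsilon$ of order $\delta^{d/2}$, it is given by an explicit water-filling formula. For a beamwidth and sidelobe specification, it is given by the infimum of that formula over band-limited tapers, uniformly for $\epsilon=O(\delta^{d/2})$. For such regions, conjugate symmetry is shown to cost a positive fraction of the elements in the first problem, and asymptotically nothing in the second when $\epsilon=o(\delta^{d/2})$. For a circular region the upper and lower bounds differ asymptotically by a factor of at most $1.103$.

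## I. INTRODUCTION

Unequal spacing is used to meet a response specification with fewer elements than an equispaced array would need. Leahy and Jeffs [1] made the element count itself the objective, and reduced it by $l_p$ optimization. Their search is local and is confined to symmetric arrays on a finite grid. It leaves open how small the true minimum is and what these restrictions cost. This paper answers both questions asymptotically for narrow beams with low sidelobes, under the conditions given below.

An array with $N$ elements at positions $x_j\in\mathbb R^d$, measured in wavelengths, has response

$$F(u)=\sum_{j=1}^N a_j\,e(x_j\cdot u),\qquad e(t)=\exp(2\pi i t),\quad a_j\in\mathbb C. \tag{1}$$

Here $u$ is the offset in direction cosines from the look direction. Linear and planar arrays correspond to $d=1$ and $d=2$. Let $\delta$ be the beamwidth and $\epsilon$ the peak tolerance. For a region of directions that tiles by a lattice, we obtain the following as $\delta\to0$.

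1) The minimum count is found with its exact leading constant. This holds for a prescribed Schwartz beam shape when $\epsilon\asymp\delta^{d/2}$, and for a sidelobe specification whenever $\epsilon=O(\delta^{d/2})$.

2) The minimum is asymptotically attained on a lattice. Off-grid positions and superdirective weights give no first-order gain.

3) For a prescribed real beam shape with $\epsilon\asymp\delta^{d/2}$, conjugate symmetric arrays cannot attain it.

For example, a linear array with $F(0)=1$ and $|F|\le\epsilon$ on $\delta<|u|\le1$ requires

$$N\sim\frac{1}{\pi\delta}\ln\frac{\sqrt\delta}{\epsilon}\qquad\text{when }\epsilon=o(\sqrt\delta). \tag{2}$$

We briefly review the closest work. Dolph [2] solved the sidelobe problem for equal spacing. Fuchs and Fuchs [3] free the positions but constrain the aperture length. Statistical density tapering [4], [5] controls the mean sidelobe power, but the peak of a random array exceeds the mean by a logarithmic factor [6]. Difference sets [7] improve on random placement. The $m$-term approximation bounds of DeVore and Temlyakov [8] remove the logarithm for proportional thinning, with an unspecified constant. The rule of keeping large coefficients and sampling small ones in proportion to their size is known to be mean-square optimal among unbiased random sparsifications of a vector [9], and of the singular values of a matrix [10]. We show that the same formula governs the *peak* error of the best array among *all* positions and weights.

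Lower bounds for arbitrary positions follow from Turán–Nazarov inequalities [11], [12] and from the inequalities of Borwein and Erdélyi [13]. For general positions, the exponents in the Remez-type bounds of this kind grow linearly with $N$. Theorem 4 below has an exponent proportional to $\delta N^{1/d}$, and its constant is asymptotically sharp for tiling regions. Our lower bounds refine dimension counts of the type used by Landau [14] and Welch [15].

The sharp upper bound relies on the method recently introduced by OpenAI [16] to construct $\pm1$ polynomials with asymptotically minimal maximum. That method samples an auxiliary polynomial along quadratic phases, tunes products of curvatures, and separates the resulting spectra by a hypergraph matching. Lemmas 5 and 6 adapt it to several arbitrary densities at once and to several dimensions. The underlying ideas of those two lemmas belong to [16].

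Section II formulates the problem, Sections III and IV state the results, and Section V gives examples. Proofs are in the Appendix.

## II. PROBLEM FORMULATION

Write $\hat f(u)=\int f(x)e(x\cdot u)\,dx$, and $\hat z(\omega)=\sum_n z(n)e(n\cdot\omega)$ for a sequence. The *spectrum* of $f$ is the support of $\hat f$. Let $B$ be the closed Euclidean unit ball and $\beta$ its volume.

The response is controlled on a fixed convex body $V=-V\subset\mathbb R^d$. Fix $\kappa$ with $B\subset\kappa V$, and a lattice $\Gamma$ with no nonzero point in the interior of $V$. Put

$$v=2^{-d}|V|,\qquad \Delta=\text{the covolume of }\Gamma,\qquad \sigma=\epsilon^2/\delta^d .$$

Minkowski's theorem gives $\Delta\ge v$.

*Definition:* $V$ is a *tiling region* if its translates by some lattice tile $\mathbb R^d$. In that case we choose $\Gamma$ with $\Delta=v$.

We consider two specifications.

1) *Prescribed response.* Let $f\ne0$ be a Schwartz function. Then $N_f(\delta,\epsilon)$ is the least $N$ for which some array (1) satisfies
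$$|F(u)-\hat f(u/\delta)|\le\epsilon,\qquad u\in V. \tag{3}$$
This is the constraint of [1], with a constant tolerance imposed in every direction of $V$.

2) *Prescribed sidelobes.* $N_*(\delta,\epsilon)$ is the least $N$ for which some array satisfies
$$F(0)=1,\qquad |F(u)|\le\epsilon\quad\text{for }u\in V\setminus\delta B. \tag{4}$$

For a nonzero continuous $f\in L^1$ vanishing at infinity, and $\tau>0$, set

$$n_f(\tau)=\int\min(1,|f|/\tau),\qquad s_f(\tau)=\int|f|\,(\tau-|f|)_+ .$$

The function $s_f$ increases continuously and strictly from $0$ to $\infty$. Define

$$R_f(s)=n_f(\tau)\quad\text{where } s_f(\tau)=s,\qquad\qquad R(s)=\inf_f R_f(s). \tag{5}$$

The infimum is over Schwartz functions with spectrum in $B$ and $\int f=1$.

## III. THE SIZE OF A MAXIMALLY SPARSE ARRAY

*Theorem 1:* Let $f\neq0$ be Schwartz. If $\delta\to0$ and $\sigma\to\sigma_0\in(0,\infty)$, then

$$vR_f(v\sigma_0)\le\liminf\delta^dN_f\le\limsup\delta^dN_f\le\Delta R_f(\Delta\sigma_0).$$

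For a tiling region, therefore, $\delta^dN_f\to vR_f(v\sigma_0)$.

*Theorem 2:* Fix $\sigma_1<\infty$. As $\delta\to0$, uniformly for $0<\sigma\le\sigma_1$,

$$(1-o(1))\,vR(v\sigma)\le\delta^dN_*\le(1+o(1))\,\Delta R(\Delta\sigma).$$

For a tiling region, therefore, $N_*\sim v\,\delta^{-d}R(v\epsilon^2/\delta^d)$.

Since $R_f$ and $R$ are nonincreasing, the two bounds in either theorem differ asymptotically by a factor of at most $\Delta/v$ for any $V$.

In [1] the positions are symmetric and the weights conjugate symmetric, so that $F$ is real. Let $N_f^{\rm sym}$ denote the minimum in (3) over arrays with real $F$.

*Theorem 3:* Under the hypotheses of Theorem 1, if $\hat f$ is real, then

$$\liminf\delta^dN_f^{\rm sym}>vR_f(v\sigma_0).$$

For a tiling region, therefore, $\liminf N_f^{\rm sym}/N_f>1$.

## IV. BOUNDS AND A THINNING METHOD

### A. Theorems

The first result holds for every finite array. Put $K(t)=1+(2t/d)e^{2t}$.

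*Theorem 4:* Let $0<\kappa\delta<1$. For any array (1), set $A=N/((1-\kappa\delta)^dv)$ and $t=2\pi\delta(A/\beta)^{1/d}$. Then

$$\max_{\delta B}|F|^2\le A\,K(t)\int_{V\setminus\delta B}|F|^2 .$$

*Theorem 5:* Let $L=\ln(\delta^{d/2}/\epsilon)$. There is a constant $C=C(V,\Gamma)$ such that, for all sufficiently small $\delta$ and all sufficiently large $L$,

$$(1-C\delta)\,v\beta\Big(\frac{L-C\ln L}{2\pi\delta}\Big)^d\le N_*\le(1+C\delta)\,\Delta\beta\Big(\frac{L+C\ln L}{2\pi\delta}\Big)^d .$$

No relation between $\delta$ and $L$ is required. The upper bound is achieved by a symmetric array on a lattice with positive weights. Moreover,

$$R(s)\sim\beta\Big(\frac{\ln(1/s)}{4\pi}\Big)^d\qquad\text{as } s\to0. \tag{6}$$

The last theorem says that a taper can be thinned so that its peak error is asymptotically no larger than the rms error of random density tapering.

*Theorem 6:* Let $q\ne0$ be Schwartz. As $T\to\infty$, there are sequences $z:\mathbb Z^d\to\mathbb C$ with at most $(n_q(1)+o(1))T^d$ nonzero entries such that

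$$\sup_\omega\Big|\sum_n\big(z(n)-q(n/T)\big)e(n\cdot\omega)\Big|\le\big(\sqrt{s_q(1)}+o(1)\big)T^{d/2}.$$

### B. The Thinned Array

Take $\lambda>1$, and let $U\mathbb Z^d$ be the lattice dual to $\lambda\Gamma$. Its density is $\Delta_\lambda=\lambda^d\Delta$. Poisson summation gives

$$\frac{\delta^d}{\Delta_\lambda}\sum_{n\in\mathbb Z^d}f(\delta Un)\,e(Un\cdot u)=\sum_{y\in\lambda\Gamma}\hat f\Big(\frac{u-y}{\delta}\Big). \tag{7}$$

For fixed $\lambda$ and Schwartz $f$, the terms with $y\ne0$ total $O(\delta^m)$ on $V$ for every $m$. They vanish on $V$ if $f$ has spectrum in $B$ and $\lambda\ge1+2\kappa\delta$.

The array in (7) is then thinned. Where $|f|\ge\tau$, every site is kept. Elsewhere a fraction $|f|/\tau$ of the sites is kept, with weights of equal magnitude. A vanishing proportion of correcting elements is added at the end.

## V. EXAMPLES

### A. Linear Arrays

For $V=[-1,1]$ we have $v=\Delta=1$ and $\beta=2$, so Theorem 5 gives (2). The Dolph–Chebyshev array at its widest admissible spacing, $1/(1+\delta)$, uses asymptotically $\ln(1/\epsilon)/(\pi\delta)$ elements as $\delta,\epsilon\to0$. If $\epsilon=\delta^c$ with $c>1/2$ fixed, the ratio of the optimal count to the Dolph–Chebyshev count thus tends to

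$$1-\frac1{2c}.$$

If $\epsilon\asymp\sqrt\delta$, Theorem 2 shows that the ratio has order $1/\ln(1/\delta)$.

### B. Planar Arrays

Take $V=[-1,1]^2$ and the desired response $\exp(-\pi|u|^2/\delta^2)$, so that $f(x)=\exp(-\pi|x|^2)$. For $\tau\le1$ we have $n_f=1+\ln(1/\tau)$ and $s_f=\tau^2/2$. For $\tau\ge1$ we have $n_f=1/\tau$ and $s_f=\tau-1/2$. Hence, as $\delta\to0$ with $\epsilon/\delta$ fixed,

$$N_f\sim\begin{cases}\delta^{-2}\Big(1+\ln\dfrac{\delta}{\sqrt2\,\epsilon}\Big),&\epsilon\le\delta/\sqrt2,\\[2mm] (\epsilon^2+\delta^2/2)^{-1},&\epsilon\ge\delta/\sqrt2.\end{cases}$$

If $V$ is the unit disk, the hexagonal lattice gives $\Delta/v=2\sqrt3/\pi<1.103$.

## VI. CONCLUSION

For tiling regions, and in the tolerance ranges of Theorems 1 and 2, the size of a maximally sparse narrow-beam array has been determined to first order. Restricting the elements to a suitable lattice costs nothing to this order. Symmetry has a positive cost for a prescribed beam at $\epsilon\asymp\delta^{d/2}$. It has no first-order cost for a sidelobe specification with $\epsilon=o(\delta^{d/2})$.

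Several limitations remain. Theorem 6 is an existence result with no useful convergence rate, so Theorems 1 and 2 do not supply a practical design algorithm. The loss in Theorem 3 is not evaluated. The exact constant for a disk is not determined, and tolerances much larger than $\delta^{d/2}$ are not treated.

## APPENDIX

Fix an even Schwartz function $\varphi\ge0$ with spectrum in $B$, integral $1$, and maximum at $0$. A multiple of $|\hat b|^2$ will do, where $b\ge0$ is smooth, even and supported in $B/2$. Put $\varphi_\rho(x)=\rho^d\varphi(\rho x)$ and $\chi=\varphi/\varphi(0)$. For $0\le k\le1$ define

$$J(f,k)=\int|f|^2(1/k-1),$$

with $0/0=0$. Constants $C$ may change from line to line. Theorems 4–6 are proved first.

### A. Preliminaries

*Lemma 1:*

(a) $R_f(s)=\min\{\int k:\ 0\le k\le1,\ J(f,k)\le s\}$.

(b) $R_f$ and $R$ are nonincreasing and continuous, and $1/(s+\beta)\le R(s)\le1/s$.

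(c) If $f\in L^1$ has spectrum in $\lambda B$ with $\lambda\ge1$, $\int f=1$, and $J(f,k)\le s$, then $\int k\ge\lambda^{-d}R(s)$.

*Proof:* The continuous function

$$\Phi(y)=\min_{0\le k\le1}(y^2/k+\tau^2k),\qquad y\ge0, \tag{8}$$

has the unique minimizer $k=\min(1,y/\tau)$. For $k_\tau=\min(1,|f|/\tau)$ we have $J(f,k_\tau)=s_f(\tau)$. Integration of (8) proves (a).

For $c>1$, replacing $k$ by $\min(1,ck)$ shows that $R_f(s)\le R_f(s/c)\le cR_f(s)$. The same holds for $R$, which gives continuity. The choice $f=\varphi$, $k=\min(1,\varphi/s)$ gives $R(s)\le1/s$. For admissible $f$, the Cauchy–Schwarz inequality gives

$$\|f\|_1^2\le(s+\|f\|_2^2)\int k\le(s+\beta\|f\|_1^2)\int k .$$

Since $\|f\|_1\ge1$, part (b) follows.

In (c), dilation reduces the claim to $\lambda=1$. Multiplying $f$ by $\chi(bx)$ with $b\to0$, dilating slightly and normalizing approximates $f$ in $L^1$ by admissible Schwartz functions. Both $n_f(\tau)$ and $s_f(\tau)$ are Lipschitz in $f\in L^1$. Thus $R(s)\le R_f(s)$ by continuity of $R$. ∎

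Next we attach an occupancy function to an arbitrary array. For a symmetric convex body $S$, let $e_x(u)=e(x\cdot u)$, a unit vector of $L^2(S,du/|S|)$. Let $P$ be the orthogonal projection onto the span of the $e_{x_j}$, and put $k_0(x)=\|Pe_x\|^2$.

*Lemma 2:*

(a) We have $0\le k_0\le1$, $k_0(x_j)=1$ and $\int k_0\le N/|S|$. The spectrum of $k_0$ lies in $2S$.

(b) Take $S=V/2$. Put $\gamma_w(u)=|S\cap(S-w)\cap(S-u)|/v$ and $\gamma=\gamma_0$. There are integrable functions $f_0$ and $\nu_0\ge0$ with

$$|f_0|^2\le k_0\nu_0,\qquad \hat f_0=F\gamma,\qquad \hat\nu_0(w)=\int F(u)\overline{F(u-w)}\,\gamma_w(u)\,du .$$

*Proof:* Write $k_0=\sum_l|\langle h_l,e_x\rangle|^2$, using an orthonormal basis of the range of $P$. Each term has spectrum in $S-S$ and, by Plancherel's theorem, integral $1/|S|$. This proves (a).

For (b), define

$$\mathcal Th=\sum_ja_j\langle h,e_{x_j}\rangle e_{x_j},\qquad\text{so that}\qquad (\mathcal Th)(u)=\frac1v\int_SF(u-u')h(u')\,du'.$$

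Set $f_0(x)=v\langle\mathcal Te_x,e_x\rangle$ and $\nu_0(x)=v^2\|\mathcal Te_x\|^2$. Since $\mathcal T=P\mathcal T$, Cauchy–Schwarz gives $|f_0|^2\le k_0\nu_0$. The transform of $v|\langle e_x,e_{x_j}\rangle|^2$ is $e(x_j\cdot u)\gamma(u)$, so $\hat f_0=F\gamma$. Finally, Plancherel's theorem gives

$$\hat\nu_0(w)=\frac1v\int_S\int_{S\cap(S-w)}F(u-u')\overline{F(u-u'-w)}\,du'\,du,$$

and a change of variable completes the proof. ∎

Note that $0\le\gamma\le1=\gamma(0)$, that $\gamma$ is continuous, and that $\int\gamma=v$. Also, $\gamma_w\to\gamma$ uniformly as $w\to0$, and $\gamma_w(u)>0$ forces both $u$ and $u-w$ to lie in $V$.

The next lemma rests on a classical Remez-type majorization, applied along lines. See [17] for the sharp periodic inequality and [18] for optimal concentration in one dimension. We include a direct proof.

*Lemma 3:* Let $p\in L^2$ have spectrum in $\delta B$. Let $0\le k\le1$ and $\int k\le A=\beta r^d$. Then

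$$\int|p|^2\le K(2\pi\delta r)\int(1-k)|p|^2 .$$

*Proof:* By translation and scaling, assume $|p(0)|=\max|p|=1$. Put $b=2\pi\delta$, and let $g$ be the restriction of $p$ to a line through $0$. It is entire, satisfies $|g(z)|\le e^{b|\operatorname{Im}z|}$, and vanishes at real infinity. For $\rho>0$, we claim that the bounded open set $E=\{x\in\mathbb R:|g(x)|>e^{-b\rho}\}$ has length at least $2\rho$.

In the upper half-plane put

$$\theta(z)=\frac12\int_E\frac{d\xi}{\xi-z},\qquad W(z)=-\frac{|E|}{2\sinh\theta(z)} .$$

Since $0<\operatorname{Im}\theta<\pi/2$, we have $\operatorname{Im}W>0$. Also $W(z)\sim z$ at infinity, so the Herglotz representation gives $\operatorname{Im}W\ge\operatorname{Im}z$.

On $E$ we have $\operatorname{Im}\theta=\pi/2$, and hence $W=i|E|/(2\cosh\operatorname{Re}\theta)$. By reflection, $\operatorname{Im}W$ extends evenly to a harmonic function $h\ge|\operatorname{Im}z|$ on $\mathbb C\setminus(\mathbb R\setminus E)$, with $h\le|E|/2$ on $E$. On this domain, $\ln|g|+b\rho-bh$ is subharmonic and bounded above. Its upper limit at each finite boundary point is at most $0$. By the Phragmén–Lindelöf principle it is nonpositive, and evaluation at $0$ proves the claim.

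In polar coordinates, the claim gives $|\{|p|>e^{-b\rho}\}|\ge\beta\rho^d$. Integrating over level sets, with $t=br$, we obtain

$$\int(1-k)|p|^2\ge\int_r^\infty\beta(\rho^d-r^d)\,2b\,e^{-2b\rho}\,d\rho\ge\frac{Ad}{2t}e^{-2t}.$$

Since $\int k|p|^2\le A$, the lemma follows. ∎

*Lemma 4:* Let $T\ge1$ and $m>0$, and let $a:\mathbb Z^d\to\mathbb C$ satisfy $W=\sum|a(n)|(1+|n|/T)^d<\infty$. There is a sequence $a'$ with at most $Cm$ nonzero entries such that

$$\|\hat a-\hat a'\|_\infty\le CWT^{d/2}/m .$$

Here $C$ depends only on $d$. If $a\ge0$, one may take $a'\ge0$.

*Proof:* We use the rounding form of Spencer's theorem [19], [20]. Given at most $M$ linear forms in at most $M$ variables, with coefficients in $[-1,1]$, every point of the unit cube can be rounded to a vertex so that each form changes by $O(\sqrt M)$.

Splitting $a$ into four parts, assume $a\ge0$. First let $a$ have mass $W_0>0$ on a cube of $M$ lattice points. We claim that for every $m_0>0$ there is a nonnegative approximant with at most $Cm_0$ entries and error at most $CW_0\sqrt M/m_0$.

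If $m_0<\sqrt M$, take zero. Otherwise put $y=m_0a/W_0$. By Bernstein's inequality, a grid of $O(M)$ points controls the supremum of any polynomial with frequencies in the cube, within a constant factor. Rounding the fractional parts of $y$ therefore gives nonnegative integers $b(n)$ with $\|\hat b-\hat y\|_\infty\le C\sqrt M$. Evaluation at $0$ gives $\sum b\le Cm_0$, so $W_0b/m_0$ proves the claim.

Now apply the claim to $|n|\le T$ (index $j=0$) and to each shell $2^{j-1}T<|n|\le2^jT$, with $m_0=2^{-jd/2}m$, and sum. ∎

### B. Low Sidelobes

*Proof of Theorem 4:* Let $k$ be the function $k_0$ of Lemma 2 for $S=(1-\kappa\delta)V/2$. Then $\int k\le A$ and $2S+\delta B\subset V$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto the functions with spectrum in $\delta B$. By Lemma 3, the operator $p\mapsto\Pi((1-k)p)$ is positive and invertible on that space.

Fix $u_0\in\delta B$ and put $w(x)=e(x\cdot u_0)$. Solve $\Pi((1-k)p)=\Pi(kw)$, and set

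$$g=kw-(1-k)p .$$

Then $g(x_j)=w(x_j)$ for every $j$, and $\hat g$ vanishes almost everywhere outside $V\setminus\delta B$. Fourier inversion gives

$$F(u_0)=\sum_ja_jg(x_j)=\int_{V\setminus\delta B}F(u)\,\hat g(-u)\,du .$$

It remains to show that $\|g\|_2^2\le AK(t)$. Put $X=\int(1-k)|p|^2$. The equation for $p$ and Lemma 3 give

$$X=\int kw\bar p\le A^{1/2}\Big(\int k|p|^2\Big)^{1/2}\le\big(A(K(t)-1)X\big)^{1/2}.$$

Thus $X\le A(K(t)-1)$. By convexity, $|g|^2\le k+(1-k)|p|^2$, so $\|g\|_2^2\le A+X\le AK(t)$. ∎

*Proof of Theorem 5:* Under (4), Theorem 4 gives $e^{2L}\le C(1+t)^{d+1}e^{2t}$. Hence $t\ge L-C\ln L$, which is the lower bound.

For the upper bound we use the ideal pattern of Taylor [21] as a taper. For large $r$, put

$$f(x)=c_r\cos^2\!\Big(\pi(1-1/r)\sqrt{|x|^2-r^2}\Big)\,\varphi(x/r),$$

with $c_r$ chosen so that $\int f=1$. The cosine is entire of exponential type $\pi(1-1/r)$ and bounded on $\mathbb R^d$. By the Paley–Wiener theorem, the even nonnegative Schwartz function $f$ has spectrum in $B$. Integration over $|x|\le1$ shows that $c_r\le Ce^{-2\pi r}$. Therefore

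$$f(x)\le Ce^{-2\pi r}\varphi(x/r),\qquad |x|\ge r. \tag{9}$$

Use (7) with $\lambda=1+2\kappa\delta$. Keep the sites with $|\delta Un|\le r$, of which there are at most $(1+C\delta)\Delta\beta(r/\delta)^d$. Apply Lemma 4 to the remaining weights with $T=r/\delta$ and $m=\delta^{-d}$, and average the result with its reflection. By (9), $W\le Cr^de^{-2\pi r}$. This adds at most $C\delta^{-d}$ elements and causes an error of at most

$$Cr^{3d/2}e^{-2\pi r}\delta^{d/2}.$$

The error is at most $\epsilon/2$ if $2\pi r=L+C\ln L$ with $C$ large enough. Division by $F(0)\ge1/2$ gives (4) with the stated count.

To prove (6), let $\mu=\int_{|x|>r}f\le Cr^de^{-2\pi r}$. Take $k=1$ on $rB$ and $k=\min(1,f/\mu)$ elsewhere. Then $J(f,k)\le\mu^2$ and $\int k\le\beta r^d+1$, which gives the upper estimate.

Conversely, let $f$ be any admissible function, with $J(f,k)\le s$ and $\int k=\beta r^d$. Lemma 3 gives $\|f\|_2^2\le sK(2\pi r)$. Hence

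$$1\le\int k\int|f|^2/k\le\beta r^ds\,(1+K(2\pi r)),$$

which gives the lower estimate. ∎

### C. Thinning with a Flat Error

The next two lemmas follow the method of [16]. Write $\mathbb T=\mathbb R/\mathbb Z$.

We use the Pippenger–Spencer theorem [22] in Kahn's form [23]. For fixed edge size and $\eta>0$, there is $\eta'>0$ with the following property. If all degrees of a hypergraph are at most $D_0$, and each pair of vertices lies in at most $\eta'D_0$ edges, then the edges split into at most $(1+\eta)D_0$ matchings. Repeated edges are harmless for large $D_0$, since each edge can be given a private extra vertex.

*Lemma 5:* Let $\mathcal A\subset\mathbb Z^m\setminus\{0\}$ be a finite set of at least two pairwise nonparallel vectors. For $a\in\mathcal A$, let $Q_a\subset\mathbb R^D$ be a closed axis-parallel box of positive volume centered at $0$. Given $\eta>0$, there are an arbitrarily large $H$, a number $\lambda>0$, and real $D\times m$ matrices $\alpha_1,\dots,\alpha_H$ such that the $2H|\mathcal A|$ boxes $\pm\alpha_ha+\lambda Q_a$ embed disjointly in $\mathbb T^D$ and have total volume at least $1-\eta$.

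*Proof:* Cut the unit cube into slabs with widths proportional to the $|Q_a|$. Nearly fill slab $a$ with disjoint small copies of $Q_a$, using rational centers and a common scale factor. The numbers of copies in the slabs are asymptotically equal as the scale decreases, so we may discard the surplus. Dilation and repetition give a $w\mathbb Z^D$-periodic packing, with $w$ an integer, by translates of the boxes $\lambda_0Q_a$ with integer centers. It has $\varrho$ boxes of each label per unit volume, where

$$\varrho\lambda_0^D\sum_a|Q_a|\ge1-\eta .$$

Let $\ell$ be a large prime, $X=(\mathbb Z/\ell)^D$ and $n=\ell^D$. Cover all but a fraction $o(1)$ of the half $0<x_1<\ell/2$ of $\mathbb R^D/\ell\mathbb Z^D$ with disjoint open cubes of a large fixed side, called cells. Independently in each cell, shift the packing by a uniform element of $(\mathbb Z/w)^D$, and retain the boxes that lie inside the cell.

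Call $x\in X$ an *$a$-center* if $x$ or $-x$ is the center of a retained box with label $a$. This event has probability at most $\varrho$. If the cells and $\ell$ are large enough, the probability equals $\varrho$ for all but a fraction $\eta/|\mathcal A|$ of $X$.

There are $n^m$ matrices $\alpha\in(\mathbb Z/\ell)^{D\times m}$. For distinct $a,b\in\mathcal A$ and large $\ell$, the pair $(\alpha a,\alpha b)$ is equidistributed on $X^2$. Call $\alpha$ *generic* if, for all $a\ne b$, no cell meets both $\{\pm\alpha a\}$ and $\{\pm\alpha b\}$. All but $O(n^{m-1})$ matrices are generic. For generic $\alpha$, the events "$\alpha a$ is an $a$-center" are independent. When all of them occur, let $\alpha$ define an edge consisting of the corresponding $|\mathcal A|$ boxes.

The expected number of edges is at least $(1-\eta-o(1))\varrho^{|\mathcal A|}n^m$. Two boxes share at most $4n^{m-2}$ edges.

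Let $Z_{a,x}$ count the generic $\alpha$ such that $\alpha a=x$ and $\alpha b$ is a $b$-center for every $b\ne a$. A box with label $a$ and center $x$ has degree at most $Z_{a,x}+Z_{a,-x}$. We have $\mathbb EZ_{a,x}\le\varrho^{|\mathcal A|-1}n^{m-1}$. There are at most $n$ cells, and changing one shift changes $Z_{a,x}$ by $O(n^{m-2})$. The bounded differences inequality and a union bound show that, with probability $1-O(ne^{-cn})$ for some $c>0$, all degrees are at most

$$D_0=(2+\eta)\varrho^{|\mathcal A|-1}n^{m-1}.$$

There are never more than $n^m$ edges, so some outcome has this degree bound and at least $(1-2\eta)\varrho^{|\mathcal A|}n^m$ edges.

The coloring theorem now gives a matching of size $H\ge(1-O(\eta))\varrho n/2$. Its boxes and their reflections are disjoint and have total volume at least $(1-O(\eta))n$. Divide the matrices and boxes by $\ell$, and rename $\eta$. ∎

*Lemma 6:* Let $p_1,\dots,p_r\in(0,1)$ and $\eta>0$. There are a multiple $D$ of $d$ and a $d$th power $H$ with the following property. For all large integers $M$, there are functions $b_{ih}:I_M\to\{0,1\}$ and $Y_{ih}:I_M\to\mathbb R$ on $I_M=\mathbb Z^D\cap[-M/2,M/2)^D$, for $i\le r$ and $h\le H$, such that

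$$\sum_{i,h,n}|b_{ih}(n)-p_i-Y_{ih}(n)|\le\eta\,rHM^D, \tag{10}$$

$$\sum_{i,h}|\hat Y_{ih}(\omega)|\le(1+\eta)\Big(HM^D\sum_ip_i(1-p_i)\Big)^{1/2}\quad\text{for all }\omega. \tag{11}$$

*Proof:* It suffices to obtain these bounds with an absolute multiple of $\eta$ in place of $\eta$.

*Step 1: auxiliary polynomials.* For $p\in(0,1)$, the set

$$E=\{(\theta,y)\in\mathbb T\times[0,1)^{m_0}:\ \theta+\sqrt2\,(y_1+\dots+y_{m_0})\in[0,p]\bmod1\}$$

has measure $p$. The Fourier coefficient of $1_E$ at $(j,l_1,\dots,l_{m_0})$ is $\zeta_j\prod_kc_j(l_k)$. Here $\zeta_j$ is the $j$th coefficient of $1_{[0,p]}$, and $c_j(l)=\int_0^1e((\sqrt2j-l)y)\,dy$. The value $j=0$ contributes only the constant term. For $j\ne0$ we have $c_j(1)\ne0$ and $\sum_l|c_j(l)|^2=1$. The energy at nonzero frequencies with no $l_k$ equal to $1$ is therefore

$$\sum_{j\ne0}|\zeta_j|^2(1-|c_j(1)|^2)^{m_0},$$

which tends to $0$ as $m_0\to\infty$. All other nonzero frequencies are primitive vectors. Hence a real partial Fourier sum $G$ with only primitive frequencies satisfies $\|1_E-p-G\|_2\le\eta$ and $\|G\|_2^2\le p(1-p)$.

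Construct $E_i$ and $G_i$ in this way for each $p_i$, using disjoint groups of coordinates of one torus $\mathbb T^m$. Let $\mathcal A$ contain one vector from each pair $\pm a$ of frequencies that occurs, and let $c_a\ne0$ be its coefficient. These vectors are pairwise nonparallel, and we may assume there are at least two. Moreover,

$$2\sum_{a\in\mathcal A}|c_a|^2\le\sum_ip_i(1-p_i).$$

*Step 2: curvatures.* For each $a\in\mathcal A$, choose $w_a^0\in\mathbb R^m$ orthogonal to $a$ and to no other member of $\mathcal A$. Put $w_a=w_a^0+\xi t_aa$, with $\xi,t_a>0$. Add fixed vectors orthogonal to no member of $\mathcal A$ until the resulting list $w_1,\dots,w_D$ has length divisible by $d$. Let

$$Q_a=\prod_{l=1}^D\big[-|a\cdot w_l|/2,\ |a\cdot w_l|/2\big].$$

As $\xi\to0$, we have $|Q_a|=\xi t_a(K_a+o(1))$, where $K_a>0$ does not depend on the $t$'s. Take $t_a=|c_a|^2/K_a$ and $\xi$ small. The ratios $|c_a|^2/|Q_a|$ then agree within a factor $1+\eta$.

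Apply Lemma 5, absorb $\lambda$ into the $w_l$, and reduce the large number $H$ to the nearest $d$th power below it. Then $2H\sum|Q_a|\ge1-2\eta$, so

$$\frac{|c_a|^2}{|Q_a|}\le(1+O(\eta))\,H\sum_ip_i(1-p_i). \tag{12}$$

*Step 3: sampling.* Choose a smooth $\psi$, compactly supported in $(-1/2,1/2)^D$, with $0\le\psi\le1$ and $\int\psi\ge1-\eta$. Put

$$\theta_h(n)=\theta^0+\alpha_h^{T}n+\sum_lw_l\frac{n_l^2}{2M}\in\mathbb T^m,$$

$$b_{ih}(n)=1_{E_i}(\theta_h(n)),\qquad Y_{ih}(n)=\psi(n/M)\,G_i(\theta_h(n)).$$

If $\theta^0$ is uniformly random, each summand of (10) has expectation at most $\eta+1-\psi(n/M)$. Some $\theta^0$ therefore gives (10) with $3\eta$.

For $a\in\pm\mathcal A$, with $Q_{-a}=Q_a$, Poisson summation gives

$$\Big|\sum_n\psi(n/M)e(a\cdot\theta_h(n)+n\cdot\omega)\Big|\le M^D\sum_{j\in\mathbb Z^D}|I(\omega+\alpha_ha-j)|,$$

where

$$I(\xi)=\int\psi(y)\,e\Big(M\Big[\tfrac12\sum_l(a\cdot w_l)y_l^2+\xi\cdot y\Big]\Big)dy .$$

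The stationary point of this quadratic phase lies in the support of $\psi$ only if $\xi\in Q_a$. Stationary phase gives, uniformly in $\xi$,

$$|I(\xi)|\le M^{-D/2}\big(|Q_a|^{-1/2}1_{Q_a}(\xi)+O(1/M)\big).$$

Outside a fixed ball, integration by parts gives $I(\xi)=O((M|\xi|)^{-D-1})$. The sum is thus at most $M^{D/2}(|Q_a|^{-1/2}+o(1))$ when $\omega\in-\alpha_ha+Q_a$ modulo $1$, and it is $o(M^{D/2})$ otherwise. Both estimates are uniform in $\omega$ and $\theta^0$.

There are finitely many of these boxes, and each $\omega$ lies in at most one. Hence (12) gives (11). ∎

*Proof of Theorem 6:* Fix $\eta>0$. Choose a step function $q_0$, with nonzero values $q_i$ on finitely many disjoint half-open cubes $C_i$ of common side $c$, such that

$$\int|q-q_0|(1+|x|)^d\,dx<\eta .$$

The integrals defining $n_q(1)$ and $s_q(1)$ change by at most $\eta$ when $q$ is replaced by $q_0$. Apply Lemma 6, with a much smaller accuracy $\eta'$, to the numbers $p_i=|q_i|$ that are less than $1$, if there are any.

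Let $M$ be the largest integer with $H^{1/d}M^{D/d}\le cT-1$. Each set $TC_i\cap\mathbb Z^d$ contains $H$ disjoint discrete cubes of side $M^{D/d}$, which omit only $o(T^d)$ of its points. Identify each such cube with $I_M$ by base-$M$ expansion, using $D/d$ digits per coordinate. These identifications are affine and have a common linear part $\mathcal L$.

Define sequences $z_0$ and $y$ as follows.

- If $|q_i|<1$, put $z_0=(q_i/|q_i|)b_{ih}$ and $y=(q_i/|q_i|)Y_{ih}$ on the $h$th cube in $TC_i$.
- If $|q_i|\ge1$, put $z_0=q_i$ and $y=0$ on $TC_i$.
- Put both equal to zero elsewhere.

Each block contributes a unimodular multiple of $\hat Y_{ih}(\mathcal L^T\omega)$ to $\hat y(\omega)$. So (11) gives

$$\|\hat y\|_\infty\le(1+\eta')(s_q(1)+\eta)^{1/2}T^{d/2}.$$

Take $\eta'$ small and then $T$ large. By (10), and (11) at $\omega=0$, the sequence $z_0$ has at most $(n_q(1)+2\eta)T^d$ nonzero entries. By (10) and Riemann summation, the residual $a(n)=q(n/T)-z_0(n)+y(n)$ satisfies

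$$\sum_n|a(n)|(1+|n|/T)^d\le2\eta T^d .$$

Apply Lemma 4 with $m=\sqrt\eta\,T^d$, and put $z=z_0+a'$. This adds at most $C\sqrt\eta\,T^d$ entries. Since $z-q(\cdot/T)=y+(a'-a)$, the error is at most $\|\hat y\|_\infty+C\sqrt\eta\,T^{d/2}$. Let $\eta$ tend to $0$ sufficiently slowly. ∎

### D. The Asymptotic Laws

*Proof of Theorem 1, upper bound:* Fix $\lambda>1$, and choose $\tau$ with $s_f(\tau)=\Delta\sigma_0$. Apply Theorem 6 to $q(y)=f(Uy)/\tau$ with $T=1/\delta$. Here

$$n_q(1)=\Delta_\lambda R_f(\Delta\sigma_0),\qquad s_q(1)=\Delta_\lambda\Delta\sigma_0/\tau^2 .$$

Give the site $Un$ the weight $\delta^d\tau z(n)/\Delta_\lambda$. By (7), the error in (3) is at most $(\lambda^{-d/2}+o(1))\epsilon$, which is less than $\epsilon$ for small $\delta$. The count is at most $(\Delta_\lambda R_f(\Delta\sigma_0)+o(1))\delta^{-d}$. Let $\lambda\downarrow1$. ∎

All three lower bounds use the same rescaling. Suppose $\sigma\to\sigma_0\in(0,\infty)$, and put $s=v\sigma_0$ and $\rho=\delta^{-1/4}$. From Lemma 2(b), form

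$$g=[\delta^{-d}f_0(\cdot/\delta)]*\varphi_\rho,\qquad h=[k_0(\cdot/\delta)]*\varphi_\rho,\qquad \nu=[\delta^{-2d}\nu_0(\cdot/\delta)]*\varphi_\rho .$$

By Lemma 2 and Cauchy–Schwarz,

$$0\le h\le1,\qquad \int h\le\delta^dN/v,\qquad |g|^2\le h\nu, \tag{13}$$

$$\hat g(\xi)=F(\delta\xi)\gamma(\delta\xi)\hat\varphi(\xi/\rho),\qquad \hat\nu(\xi)=\delta^{-d}\hat\nu_0(\delta\xi)\hat\varphi(\xi/\rho). \tag{14}$$

Note also that $\epsilon\rho^d\to0$.

*Proof of Theorem 1, lower bound:* Write $F(u)=\hat f(u/\delta)+\epsilon Z(u)$ on $V$, so that $|Z|\le1$, and put $Z=0$ off $V$. By (14),

$$\|\hat g-\hat f\|_1\le\epsilon\beta\rho^d+o(1)\to0 .$$

Thus $g\to f$ uniformly. In the formula for $\hat\nu$, the cross terms are at most $2\epsilon\|\hat f\|_1$. For each fixed $\xi$, dominated convergence therefore gives

$$\hat\nu(\xi)=\widehat{|f|^2}(\xi)+\sigma_0\int Z(u)\overline{Z(u-\delta\xi)}\,\gamma(u)\,du+o(1). \tag{15}$$

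In particular,

$$\int\nu\le\|f\|_2^2+s+o(1). \tag{16}$$

Choose $\tau$ with $s_f(\tau)=s$. By (8) and (13), $\nu+\tau^2h\ge\Phi(|g|)$. Fatou's lemma gives

$$\liminf\int(\nu+\tau^2h)\ge\int\Phi(|f|)=\|f\|_2^2+s+\tau^2R_f(s).$$

With (16), this yields $\liminf\int h\ge R_f(s)$. The bound follows from (13). ∎

*Proof of Theorem 3:* Suppose that $\delta^dN\to vR_f(s)$ along a sequence of feasible arrays with real $F$. Then $Z$ is real.

In the preceding proof we now have $\int(\nu+\tau^2h)\to\int\Phi(|f|)$, while $\liminf(\nu+\tau^2h)\ge\Phi(|f|)$ pointwise. Hence $\nu+\tau^2h\to\Phi(|f|)$ in $L^1$, and almost everywhere along a subsequence. Uniqueness of the minimizer in (8) forces $h\to\min(1,|f|/\tau)$ almost everywhere. Consequently

$$\nu\to|f|^2+\mu,\qquad \mu=|f|(\tau-|f|)_+,$$

almost everywhere. The convergence also holds in $L^1$, because $0\le\nu\le\nu+\tau^2h$. By (15),

$$\frac1v\int Z(u)Z(u-\delta\xi)\gamma(u)\,du\to c(\xi):=\frac1s\int\mu(x)\cos(2\pi x\cdot\xi)\,dx .$$

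For real $z_0,z_1,z_2\in[-1,1]$,

$$1-z_0z_2\le(1-z_0z_1)+(1-z_1z_2).$$

Indeed, the difference is affine in $z_1$ and equals $(1\mp z_0)(1\mp z_2)$ at $z_1=\pm1$. Take $z_j=Z(u-j\delta\xi)$ and integrate against the probability density $\gamma/v$. Continuity of translation in $L^1$ gives

$$1-c(2\xi)\le2\,(1-c(\xi)).$$

But $\mu/s$ is a probability density with finite second moment. Hence $(1-c(2\xi))/(1-c(\xi))\to4$ as $\xi\to0$ along a line, a contradiction. ∎

*Proof of Theorem 2:* It suffices to treat sequences with $\delta\to0$ and $\sigma\to\sigma_0\in[0,\sigma_1]$. If $\sigma_0=0$, then $L=\frac12\ln(1/\sigma)\to\infty$, and both bounds follow from Theorem 5. Assume $\sigma_0>0$. By continuity of $R$, we may replace $\sigma$ by $\sigma_0$ in the bounds.

For the upper bound, use the construction of Theorem 1 with an $f$ that is nearly optimal for $R(\Delta\sigma_0)$. Its sidelobes are at most $(\lambda^{-d/2}+o(1))\epsilon$, and $F(0)=1+O(\epsilon)$. Division by $F(0)$ gives (4).

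For the lower bound, we may assume that $\delta^dN$ is bounded. Theorem 4 then bounds $F$ on $\delta B$, so $I=\int_B|F(\delta\xi)|^2d\xi$ is bounded. By (14),

$$\int g=1,\qquad \int\nu\le I+s+o(1),\qquad \|g\|_2^2\ge I-o(1).$$

Hence

$$\int\nu-\|g\|_2^2\le s+o(1). \tag{17}$$

By (13), $\|g\|_1$ and $\|g\|_2$ are bounded. Split $g=g'+g''$, where $\hat g'=1_B\hat g$. Since $|\hat g''|\le\epsilon1_{\rho B}$, we have $g''\to0$ in $L^2$ and in $L^\infty$. It need not be small in $L^1$, so we treat the concentrated and diffuse parts of $g$ separately.

Fix $\eta\in(0,1)$. The constants $C$ below do not depend on $\eta$. The functions $g'$ are bounded in $L^2$ and have spectrum in $B$, so they are uniformly bounded and uniformly Lipschitz. The set $\{|g'|>\eta^2\}$ is therefore covered by unit balls whose number is bounded independently of $\delta$. Call their centers $y_i$, and put

$$\psi(x)=1-\prod_i\big(1-\chi(b(x-y_i))\big).$$

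For a sufficiently small $b\in(0,1)$, independent of $\delta$, the following hold.

- $0\le\psi\le1$, the spectrum of $\psi$ lies in $\eta B$, and $\|\psi\|_2$ is bounded independently of $\delta$.
- $(1-\psi)|g'|\le\eta^2$ everywhere.
- $\|\varphi_b\|_2\le\eta$ and $\|\varphi_b\|_\infty\le\eta$.

It follows that $\psi g''\to0$ in $L^1$ and in $L^\infty$. Also, for small $\delta$,

$$\|(1-\psi)g\|_2^2\le\|g\|_1(\eta^2+\|g''\|_\infty)\le C\eta^2 .$$

Define

$$f=\psi g'+(g-\psi g')*\varphi_b .$$

Then $f\in L^1$, $\int f=1$, the spectrum of $f$ lies in $(1+\eta)B$, and $\|f-g\|_2\le C\eta$.

The map $\mathcal Mp=\psi p+((1-\psi)p)*\varphi_b$ preserves positivity and integrals. We have $f=\mathcal Mg+w$, where $w=(\psi g'')*\varphi_b-\psi g''$ tends to $0$ in $L^1$ and in $L^\infty$. Put

$$k=\mathcal Mh+|w|,\qquad \nu'=\mathcal M\nu+|w| .$$

Cauchy–Schwarz and (13) give $|f|^2\le k\nu'$. Furthermore,

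$$\int k=\int h+o(1),\qquad \int\nu'=\int\nu+o(1),\qquad k\le1+C\eta .$$

By (17), for small $\delta$,

$$J\Big(f,\frac{k}{1+C\eta}\Big)\le(1+C\eta)\int\nu'-\|f\|_2^2\le s+C'\eta .$$

Lemma 1(c) gives $\liminf\int h\ge(1+\eta)^{-d}R(s+C'\eta)$. Let $\eta\to0$ and apply (13). ∎
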